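# On the Price of a Constant Gain in Drawdown Control: Sharp Bounds for I.I.D. Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every control that robustly enforces a drawdown limit $d$ is the product of the current *cushion* and a feasible *gain*. In discrete time, the optimal gain generally depends on the state. This paper determines how much can be lost by holding it constant. We consider multi-asset markets with bounded i.i.d. returns and proportional costs, in which every nonzero position can lose. Performance is the long-run growth rate of expected wealth. First, if the optimal rate is $g$, some constant gain achieves at least $g^2/(g+(1-d)(1+g)^2)$. For every $d$, this is sharp as $g\to0$, including the constant $1/(1-d)$. Constant gains can therefore lose all but an arbitrarily small fraction of the optimal rate. Second, a constant gain recovers the whole optimal rate if its limit is relaxed from $d$ to $4d/(1+\sqrt d)^2$, and no smaller limit works in every market. Cost-free markets with two assets and three outcomes establish sharpness in both cases.

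## 1 Introduction

A *drawdown limit* $d\in(0,1)$ requires the account value $V(k)$ to stay at or above $(1-d)V_{\max}(k)$, where $V_{\max}(k)$ is its running maximum. The excess $C(k)$ over this floor is the *cushion*. Hsieh (2026) shows that the robustly safe controls are exactly those of the form $u(k)=C(k)\gamma(k)$ with a feasible gain $\gamma(k)$. He optimizes expected wealth by a Bellman recursion and proves that the result is at least as good as linear time-invariant feedback.

A stronger benchmark is the *constant-gain* law $u(k)=C(k)\gamma$. In two of the three horizons in Hsieh's experiment, the computed optimal gain is nearly constant. This leaves open how much the Bellman recursion can add. We answer the question in the worst case over i.i.d. markets.

### 1.1 Constant Gains and Related Work

Constant gains are long-run optimal in the diffusion model of Grossman and Zhou (1993). When the running maximum is continuous, Cherny and Obłój (2013) reduce the long-run problem to an unconstrained one with a modified utility. In discrete time, Klass and Nowicki (2005) show that the Grossman–Zhou rule can be suboptimal, and Hernández-Bustos and Hernández-Hernández (2023) describe optimal growth by dynamic programming. Hsieh and Barmish (2017a,b) develop the constant-gain law as a feedback scheme and ask whether a varying gain does better. We know of no earlier sharp bound on the loss that is uniform over markets.

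Our main tool is the classical Wiener–Hopf factorization (Spitzer, 1956; Feller, 1971), which we use to bound moments in the spirit of Kingman (1962). Controlling drawdown through one power moment of the return also appears in Busseti et al. (2016). The multiplier in Lemma 4.1 resembles those used for borrowing constraints (He and Pagès, 1993), and the pooling step in Lemma 5.1 follows the idea of Dybvig (1988).

### 1.2 Contributions

For the i.i.d. markets of Section 2, let $g^\star(d)$ be the optimal growth rate of expected wealth and $g^{\rm c}(d)$ the best rate of a constant gain.

We prove an explicit lower bound on $g^{\rm c}(d)$ in terms of $g^\star(d)$ and $d$ alone (Theorem 4.4). A matching construction (Theorem 5.2) gives the quadratic law
$$\inf\{g^{\rm c}(d):\ \text{markets with } g^\star(d)\ge g\}\sim\frac{g^2}{1-d}\qquad(g\downarrow0).$$

We also prove that
$$g^{\rm c}(d^+)\ge g^\star(d),\qquad d^+:=\frac{4d}{(1+\sqrt d)^2},$$
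and that $d^+$ is the smallest limit with this property in all such markets (Theorems 4.5 and 5.5). Consequently, in a fixed market where some position has positive expected net return, constant gains asymptotically keep at least one quarter of the optimal rate as $d\downarrow0$. This fraction is also sharp (Corollary 5.6).

*Notation.* Write $x^+=\max\{x,0\}$, except in the symbol $d^+$. Let $U_p(x)=(x^p-1)/p$, with $U_0=\log$. For a random variable $Y$ bounded away from $0$ and $\infty$, the power mean $M_p(Y)$ is defined by $U_p(M_p(Y))=\mathbb E\,U_p(Y)$. For $p\le1$, both $U_p$ and $M_p$ are concave, and $U_p(x)\le x-1$.

## 2 Preliminaries

### 2.1 Return Model and Account Dynamics

The return vectors $X(0),X(1),\dots$ are i.i.d. copies of a vector $X$ with values in a compact set $\mathcal X\subset\mathbb R^m$. With cost rates $\varepsilon\in\mathbb R^m_+$ and $V(0)=V_0>0$, a causal control $u(k)$ gives
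$$V(k+1)=V(k)+u(k)^\top X(k)-\varepsilon^\top|u(k)|.$$
As in Hsieh (2026), we assume that
$$h(u):=\max_{x\in\mathcal X}(-u^\top x)+\varepsilon^\top|u|>0\quad\text{for all }u\ne\mathbf 0.$$
We call such a model a *market*. The set $\Gamma=\{\gamma:h(\gamma)\le1\}$ of feasible gains is compact and convex. On $\Gamma$, the gross return
$$Z_\gamma:=1+\gamma^\top X-\varepsilon^\top|\gamma|$$
is nonnegative and uniformly bounded. It is concave and continuous in $\gamma$, and $Z_{\mathbf 0}=1$.

### 2.2 Safe Policies

A policy is *safe* if $C(k):=V(k)-(1-d)V_{\max}(k)\ge0$ along every return path in $\mathcal X$. This holds exactly when $h(u(k))\le C(k)$, that is, when $u(k)=C(k)\gamma(k)$ with $\gamma(k)\in\Gamma$ (Hsieh, 2026, Theorems 3.2 and 3.7). We identify a safe policy $\pi$ with its causal sequence of gains.

Let $Z(k)$ be the gross return of $\gamma(k)$ at stage $k$. Define the *normalized cushion* $c(k)=C(k)/(dV_{\max}(k))$ and the *overflow* $y(k)$ by
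$$c(0)=1,\qquad c(k+1)=\min\{1,c(k)Z(k)\},\qquad y(k):=(c(k)Z(k)-1)^+. \tag{1}$$
The recursion follows from $V(k+1)=V_{\max}(k)[1+d(c(k)Z(k)-1)]$, which also gives
$$V_{\max}(k+1)=V_{\max}(k)\,(1+d\,y(k)). \tag{2}$$
Note that (1) does not involve $d$.

### 2.3 Policy Performance

Let $W_N^\star(d)$ be the supremum of $\mathbb E\,V(N)/V_0$ over safe policies. This is the Bellman value $J_0(1)$ of Hsieh (2026). Let $W_N^{\rm c}(d)$ be the supremum over constant gains, which may be tuned to $N$. The growth rates are
$$g^\bullet(d):=\lim_{N\to\infty}W_N^\bullet(d)^{1/N}-1,\qquad\bullet\in\{\star,{\rm c}\}.$$
Lemma 3.1 shows that the limits exist and determine the finite-horizon values up to a factor of order $N$.

## 3 Reduction to Discounted Overflow

### 3.1 A Growth Criterion

For $r>1$, define
$$D_\pi(r)=\sum_{k\ge0}r^{-k-1}\,\mathbb E\,y(k),\qquad D^\star(r)=\sup_\pi D_\pi(r),\qquad D^{\rm c}(r)=\max_{\gamma\in\Gamma}D_\gamma(r).$$
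Overflows are uniformly bounded, so these quantities are continuous in $r$, and $D_\gamma$ is continuous in $\gamma$. Also, $rD^\bullet(r)$ is nonincreasing.

**Lemma 3.1 (Growth Criterion).** *For $\bullet\in\{\star,{\rm c}\}$, the rate $g^\bullet=g^\bullet(d)$ exists, and for $r>1$,*
$$1+g^\bullet\ge r\iff d\,D^\bullet(r)\ge1.$$
*Moreover, for every $N\ge1$,*
$$(1-d)(1+g^\bullet)^N\le W_N^\bullet(d)\le3(N+1)(1+g^\bullet)^N. \tag{3}$$
*For $\bullet={\rm c}$, a single gain achieves the lower bound for all $N$.*

*Proof.* Put $w(k)=V_{\max}(k)/V_0$, and let $a_N$ be the supremum of $\mathbb E\,w(N)$ over the policy class. Then $(1-d)a_N\le W_N^\bullet\le a_N$. For given gains and returns, each overflow is nondecreasing in the initial normalized cushion. Conditioning at stage $N$ therefore gives $a_{N+N'}\le a_Na_{N'}$. By Fekete's lemma, $r_0:=\lim a_N^{1/N}$ exists and $a_N\ge r_0^N$.

Let $\Delta(0)=1$ and $\Delta(k+1)=w(k+1)-w(k)$. By (2), $\Delta(k+1)=d\,y(k)\sum_{j\le k}\Delta(j)$, so
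$$S_N:=\sum_{k=0}^Nr^{-k}\,\mathbb E\Delta(k)=1+d\sum_{j<N}r^{-j}\,\mathbb E\Big[\Delta(j)\sum_{k=j}^{N-1}r^{j-k-1}y(k)\Big]. \tag{4}$$
On $\{\Delta(j)>0\}$ we have $c(j)=1$. Hence $S_N\le1+dD^\bullet(r)S_N$. If $dD^\bullet(r)<1$, it follows that
$$a_N\le\frac{r^N}{1-dD^\bullet(r)}. \tag{5}$$
By continuity this also holds for a slightly smaller $r$, so $r_0<r$.

Conversely, $D^\bullet(r)$ is attained by a stationary feedback on $c(k)$. For $\bullet=\star$ this is standard: the discounted Bellman operator is a contraction on the continuous functions on $[0,1]$, and a measurable maximizer at its fixed point is optimal. Such a policy restarts whenever $c(j)=1$, so (4) gives $S_\infty=1+dD^\bullet(r)S_\infty$. If $dD^\bullet(r)\ge1$, then $S_\infty=\infty$, which forces $r_0\ge r$.

For $r_0<r'<r$, we have $dD^\bullet(r)\le(r'/r)\,dD^\bullet(r')<r'/r$. Let $r'\downarrow r_0$ and take $r=r_0(1+1/N)$ in (5). This gives the upper bound in (3).

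For the last claim, apply the argument to the class consisting of one maximizer of $D_\gamma(r_0)$. If $r_0=1$, take $\gamma=\mathbf 0$. ∎

### 3.2 Factorization of the Cushion Process

For a bounded function $Y\ge0$ of $X$, define $c_Y$, $y_Y$ and $D_Y$ by using the i.i.d. copies $Y(k)$ in place of $Z(k)$ in (1). Let $T$ be independent of the returns, with $\mathbb P(T\ge k)=r^{-k}$ for $k\ge0$. Summing $\mathbb E\,y_Y(k)=\mathbb E\,c_Y(k)\,\mathbb EY-\mathbb E\,c_Y(k+1)$ with weights $r^{-k-1}$ gives
$$D_Y(r)=\frac{\mathbb E\,y_Y(T)}{r-1}=1+\frac{(\mathbb EY-r)\,\mathbb E\,c_Y(T)}{r-1}. \tag{6}$$
We need the following form of the Wiener–Hopf factorization, and include a proof for completeness.

**Lemma 3.2 (Factorization).** *Suppose $Y\ge\underline y$ for some $\underline y\in(0,1]$, and put $\eta=1+y_Y(T)$. There is a random variable $\xi\in[\underline y,1]$ such that $\mathbb E\,c_Y(T)=(r-1)/(r-\mathbb E\xi)$ and, for every real $p$,*
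$$(r-1)(r-\mathbb EY^p)=(r-\mathbb E\xi^p)(r-\mathbb E\eta^p), \tag{7}$$
$$\mathbb EU_p(Y)=\mathbb EU_p(\xi)+\mathbb EU_p(\eta)-\frac p{r-1}\,\mathbb EU_p(\xi)\,\mathbb EU_p(\eta). \tag{8}$$

*Proof.* Let $P_j=Y(0)\cdots Y(j-1)$, with $P_0=1$. By time reversal, $c_Y(k)$ has the law of $\min_{j\le k}P_j$. Let $\tau$ be the first $j$ with $P_j<1$, and put $\sigma(p)=\mathbb E[r^{-\tau}P_\tau^p;\tau<\infty]$. For $p>0$, restarting at $\tau$ gives
$$\mathbb E\,c_Y(T)^p=1-\sigma(0)+\sigma(p)\,\mathbb E\,c_Y(T)^p.$$
The measure $\frac{r-1}{1-\sigma(0)}\mathbb E[r^{-\tau};P_\tau\in\cdot\,]$ has mass at most one, because $\sigma(0)\le1/r$. Complete it with an atom at $1$, and let $\xi$ have this law. Then $\mathbb E\,c_Y(T)^p=(r-1)/(r-\mathbb E\xi^p)$.

Next, $\eta^p+c_Y(T+1)^p=1+c_Y(T)^pY(T)^p$, and $\mathbb E\,c_Y(T+1)^p=r\,\mathbb E\,c_Y(T)^p-(r-1)$. Hence
$$r-\mathbb E\eta^p=(r-\mathbb EY^p)\,\mathbb E\,c_Y(T)^p.$$
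This proves (7) for $p>0$. Both sides of (7) are entire in $p$, so it holds for all $p$. Rearranging gives (8) for $p\ne0$, and continuity gives $p=0$. ∎

## 4 Guarantees for Constant Gains

We show that a fast-growing policy forces the existence of one gain whose return splits into two parts. One part has a large power mean and keeps the cushion from collapsing. The other has a large expectation and produces overflow.

### 4.1 Splitting a Feasible Return

In this subsection, fix $r>1$ with $dD^\star(r)\ge1$, and fix $\alpha>0$. Put
$$p=1-\alpha,\qquad q=1-\frac1\alpha,\qquad t=\begin{cases}r^{-1/\alpha},&\alpha\ge1,\\[2pt] \dfrac{\alpha r}{\alpha r+r-1},&\alpha<1.\end{cases}$$
Since $r^{1/\alpha}\ge1+(\log r)/\alpha\ge1+(r-1)/(\alpha r)$, in both cases
$$t\le\frac{\alpha r}{\alpha r+r-1}. \tag{9}$$

**Lemma 4.1 (Price Bound).** *Let $R\ge d$ be a bounded function of $X$. Put $\nu=M_q(R)$ and $\kappa=\max_{\gamma\in\Gamma}\mathbb E[RZ_\gamma]$. Then either $\kappa\ge t\nu+r(1-t)$, or else $\alpha<1$ and $\kappa\ge\nu+r-1$.*

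*Proof.* Put $L=rR/\kappa$, and apply Lemma 3.2 to $Y=1/L$. The process $\zeta=1/c_Y$ satisfies $\zeta(k+1)=\max\{1,\zeta(k)L(k)\}$. Let
$$z:=\mathbb E[1/\eta]=\mathbb E\min\{1,\zeta(T)L(T)\}\in(0,1].$$

*Step 1: a bound on $z$.* Under any safe policy, the definition of $\kappa$ gives
$$\mathbb E\big[\zeta(k)L(k)\,(c(k+1)+y(k))\big]\le r\,\mathbb E[\zeta(k)c(k)].$$
Here $\zeta(k)L(k)\ge rd/\kappa$. Since $c(k+1)\le1$, we also have
$$\zeta(k)L(k)c(k+1)\ge\zeta(k+1)c(k+1)-(1-\zeta(k)L(k))^+.$$
Multiplying by $r^{-k-1}$ and summing yields $(rd/\kappa)D_\pi(r)\le1+(1-z)/(r-1)$. As $dD^\star(r)\ge1$,
$$z\le r-\frac{r(r-1)}\kappa. \tag{10}$$

*Step 2: a bound on $M_q(L)=r\nu/\kappa$.* Taking $\gamma=\mathbf 0$ shows that $\mathbb EL\le r$. Then (7) with exponent $-1$ gives $\mathbb E[1/\xi]\le r$. By Jensen's inequality, $A:=\mathbb EU_q(1/\xi)$ lies in $[0,U_q(r)]$, so $qA\le r-1$. Likewise, $\mathbb EU_q(1/\eta)\le U_q(z)$. Thus (8) with exponent $-q$ gives
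$$\mathbb EU_q(L)\le A+\Big(1-\frac{qA}{r-1}\Big)U_q(z)=U_q(z)+A\,\frac{r-z^q}{r-1}.$$

*Case 1: $z^q\ge r$.* Then $\alpha<1$ and $M_q(L)\le z$. By (10), $\kappa\ge\nu+r-1$.

*Case 2: $z^q<r$.* Replacing $A$ by $U_q(r)$ gives $M_q(L)\le H(z)$, where
$$H(z)=\big(\omega z^q+r(1-\omega)\big)^{1/q},\qquad\omega=\frac{r-r^q}{r-1},$$
and $H(z)=rz$ if $q=0$. We claim that
$$H(z)\le r-s(1-z),\qquad s:=\frac{r(1-t)}{(r-1)t}. \tag{11}$$
We have $H(1)=r$ and $H'=\omega(H/z)^{1-q}$. For $q\ne0$, the function $(H/z)^q=\omega+r(1-\omega)z^{-q}$ is decreasing, because $1-\omega$ has the sign of $q$. So $H$ is concave for $q\ge0$ and convex for $q<0$.

If $q\ge0$, then $H'(1)=s$ and (11) is the tangent bound. If $q<0$, then $s=1-q$, and it suffices to check the endpoints of $[r^{1/q},1]$. Equality holds at $1$. At $z=r^{1/q}$ we have $H(z)=z$, and (11) reads $-q(1-z)\le r-1$. This holds because $-q(1-z)\le q\log z=\log r$.

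Finally, (10) says that $1-z\ge(r-1)(r-\kappa)/\kappa$. Substituting this in (11) gives $t\nu\le\kappa-r(1-t)$. ∎

A *split* is a pair $(\gamma,Y)$, where $\gamma\in\Gamma$ and $Y\le Z_\gamma$ is a positive function of $X$ bounded away from zero. Let $\mathcal K_p\subset\mathbb R^2$ be the closure of the set of points lying componentwise below
$$\big(M_p(Y),\ \mathbb E[Z_\gamma-Y]\big)$$
for some split. This set is convex and contains $(1,0)$.

**Proposition 4.2 (Splitting).**

(i) *If $\alpha r\ge1-d$, then $(t,\,r(1-t)/d)\in\mathcal K_p$.*

(ii) *If $\alpha<1$, then $(M,e/d)\in\mathcal K_p$ for some $M\in[t,1]$, with $e=r-1+(1-\alpha r)(1-M)$.*

*Proof.* For $\nu\ge0$, let $S(\nu)=\sup\{\nu M+e:(M,e/d)\in\mathcal K_p\}$. Let $\mathcal R$ be the convex set of functions $R$ of $X$ that are bounded away from $0$ and $\infty$ and satisfy $M_q(R)\ge1$. The reverse Hölder inequality gives $M_p(Y)=\min_{R\in\mathcal R}\mathbb E[RY]$, with minimizer $(Y/M_p(Y))^{p-1}$.

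The set $\mathcal A=\{(\gamma,Y):\gamma\in\Gamma,\ 0\le Y\le Z_\gamma\}$ is convex and weakly compact in $\mathbb R^m\times L^2$. Any of its elements becomes a split after mixing with an arbitrarily small amount of $(\mathbf 0,1)$. Therefore
$$S(\nu)\ge\sup_{\mathcal A}\inf_{\mathcal R}\mathbb E\big[\nu RY+d(Z_\gamma-Y)\big]=\inf_{\mathcal R}\max_{\gamma\in\Gamma}\mathbb E\big[\max\{\nu R,d\}Z_\gamma\big].$$
The exchange is the minimax theorem of Sion (1958): the objective is concave and continuous on the compact convex set $\mathcal A$, and affine and continuous in $R$.

Apply Lemma 4.1 to $\max\{\nu R,d\}$, whose $q$-mean is some $\nu'\ge\max\{\nu,d\}$. We obtain
$$S(\nu)\ge\min\{t\nu+r(1-t),\ \nu+r-1\}.$$
Under the hypothesis of (i), we even have $S(\nu)\ge t\nu+r(1-t)$. This is immediate for $\alpha\ge1$. For $\alpha<1$, the second alternative of the lemma implies the first, since
$$\nu'+r-1-t\nu'-r(1-t)=(1-t)(\nu'+\alpha r-1)\ge0.$$

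In the coordinates $(M,e)$, claim (i) concerns the point $(t,r(1-t))$, and claim (ii) concerns the segment from that point to $(1,r-1)$. If the point or the segment missed $\mathcal K_p$, a linear functional would separate them strictly. Its coefficients would be nonnegative, because $\mathcal K_p$ is closed downward. The coefficient of $e$ would be positive, because $(1,0)\in\mathcal K_p$. This contradicts the bounds on $S$. ∎

### 4.2 Performance of a Split

**Lemma 4.3 (Constant-Gain Certificate).** *Let $p<1$, $\rho>1$ and $\Lambda>1$, with $p\Lambda\le1$. Suppose that $(M,e)\in\mathcal K_p$, that $M>0$, and that*
$$e\ge(\Lambda-b)\Big[\rho-M+\frac b{1-pb}\,(\rho M^{1-p}-M)\Big]\quad\text{for all }b\in[0,\Lambda). \tag{12}$$
*Then $D^{\rm c}(\rho)\ge\Lambda$.*

*Proof.* Suppose that $\Lambda':=\max\{1,D^{\rm c}(\rho)\}<\Lambda$. For a split $(\gamma,Y)$, apply Lemma 3.2 with $\rho$ in place of $r$. Put $x=\mathbb E\xi$ and $b=\mathbb EU_p(\eta)/(\rho-1)$, so that $0\le b\le D_Y(\rho)$. By (6),
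$$b+\frac{\mathbb E[Z_\gamma-Y]}{\rho-x}\le1+\frac{(\mathbb EZ_\gamma-\rho)\,\mathbb E\,c_Y(T)}{\rho-1}\le\Lambda'.$$
The last step is trivial if $\mathbb EZ_\gamma\le\rho$, and otherwise follows from $c_Y\le c_{Z_\gamma}$. In particular, $b\le\Lambda'$ and $pb<1$. By (8) and the tangent bound for $U_p$ at $M$,
$$U_p(M_p(Y))\le(\rho-1)b+(1-pb)\big[U_p(M)+M^{p-1}(x-M)\big].$$

Take splits that approximate $(M,e)$, and pass to a limit point $(b,x)\in[0,\Lambda']\times[0,1]$. The two displays become
$$e\le(\Lambda'-b)(\rho-x),\qquad M-x\le\frac b{1-pb}\,(\rho M^{1-p}-M).$$
As $\rho-x>0$ and $\Lambda'<\Lambda$, they contradict (12). ∎

### 4.3 The Two Guarantees

**Theorem 4.4 (Guarantee under the Same Limit).** *In every market, if $d\in(0,1)$ and $0<g\le g^\star(d)$, then*
$$g^{\rm c}(d)\ge\frac{g^2}{g+(1-d)(1+g)^2}.$$

*Proof.* Put $r=1+g$, so that $dD^\star(r)\ge1$ by Lemma 3.1. Choose
$$\alpha=(1-d)r,\qquad M=\frac{\alpha r}{\alpha r+g},\qquad e=r(1-M),\qquad\rho=M+e.$$
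Then $p=1-\alpha<d$, and $\rho-1=g(1-M)$ is the claimed bound. By (9), $(M,e/d)$ lies between $(1,0)$ and the point in Proposition 4.2(i). Hence it belongs to $\mathcal K_p$.

Bernoulli's inequality gives $\rho/M=1+r(1/M-1)\le M^{-r}$. Therefore
$$M^\alpha\le(M/\rho)^{1-d}\le d+(1-d)M/\rho,$$
that is, $\rho M^\alpha-M\le d\,e$. For $0\le b<1/d$, the bracket in (12) is thus at most
$$e+\frac{b\,d\,e}{1-db}=\frac e{1-db}.$$
Lemma 4.3 applies to $(M,e/d)$ with $\Lambda=1/d$. So $dD^{\rm c}(\rho)\ge1$, and Lemma 3.1 completes the proof. ∎

**Theorem 4.5 (Full Growth under a Relaxed Limit).** *In every market and for every $d\in(0,1)$, the limit $d^+=4d/(1+\sqrt d)^2<1$ satisfies*
$$g^{\rm c}(d^+)\ge g^\star(d).$$
*Moreover, one constant gain, used with limit $d^+$, achieves for all $N\ge1$*
$$\frac{\mathbb E\,V(N)}{V_0}\ge\frac{1-d^+}{3(N+1)}\,W_N^\star(d).$$

*Proof.* The second claim follows from the first and Lemma 3.1. For the first, we may assume that $r=1+g^\star(d)>1$. Put
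$$\delta=\sqrt d,\qquad\alpha=\frac{2(1-\delta)}{1+\delta},\qquad p=1-\alpha,\qquad\Lambda=\frac1{d^+}=\frac{(1+\delta)^2}{4\delta^2}.$$
Then $1-p\Lambda=(1-\delta)^2/(4\delta^2)>0$. We claim that some $(M,e/d)\in\mathcal K_p$ with $0<M\le1$ satisfies
$$r-M\le(1+\alpha)e,\qquad rM^\alpha-M\le e. \tag{13}$$

*Case 1: $\alpha\ge1$.* Take $M=t$ and $e=r(1-t)$ from Proposition 4.2(i). The first inequality is (9). The second holds because $rt^\alpha=1$.

*Case 2: $\alpha<1$.* Take the point from Proposition 4.2(ii). The first inequality is affine in $M$ and holds at $M=t$ and $M=1$. The second follows from $M^\alpha\le1-\alpha(1-M)$.

By (13), the bracket in (12) with $\rho=r$ is at most $en/(1-pb)$, where $n=1+\alpha+\alpha^2b$. The identities
$$\alpha^2(1-pb)=1-pn,\qquad\frac pd+\alpha^2\Lambda+1+\alpha=\frac2\delta$$
give
$$\frac{1-pb}d-(\Lambda-b)\,n=\frac{(n-1/\delta)^2}{\alpha^2}\ge0.$$
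Thus $(M,e/d)$ satisfies (12), and $d^+D^{\rm c}(r)\ge1$. Apply Lemma 3.1. ∎

**Remark 4.6 (Size of the Relaxation).** The limits $d=5\%$, $10\%$, $25\%$ and $50\%$ correspond to $d^+\approx13.4\%$, $23.1\%$, $44.4\%$ and $68.6\%$.

## 5 Sharpness of the Guarantees

### 5.1 A Market with Three Outcomes

Let $0<\delta<\beta<1$, and let $\theta>0$ be small. Outcomes $0,1,2$ have probabilities $1-\theta-\theta^2$, $\theta$ and $\theta^2$. Write $I_i$ for the indicator of outcome $i$. There are no costs, and the two assets have returns
$$X_1=I_1-\beta\theta,\qquad X_2=I_2-\delta\theta^2.$$
Call this market $\mathcal M(\theta,\beta,\delta)$. Its gross returns $Z_\gamma$ are exactly the nonnegative payoffs of price one, under the positive state prices
$$(1-\beta\theta-\delta\theta^2,\ \beta\theta,\ \delta\theta^2).$$
Every nonzero position has a nonzero payoff of price zero, so $h(u)>0$ for $u\ne\mathbf 0$. We describe policies by their *holdings* $c(k)\gamma(k)$. Define
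$$G(\delta,\beta):=\max_{b\ge0}\{(1-\delta)\log(1+b)-(\beta-\delta)b\}=(1-\delta)\log\frac{1-\delta}{\beta-\delta}-(1-\beta).$$
As $\beta\uparrow1$, we have $G(\delta,\beta)\sim(1-\beta)^2/(2(1-\delta))$.

**Lemma 5.1 (Constant Gains in $\mathcal M$).** *If $D^{\rm c}(r)>1$, it is the supremum of $D_\gamma(r)$ over gains $\gamma\ge\mathbf 0$ with $a:=\beta\theta\gamma_1+\delta\theta^2\gamma_2\in(0,1)$. For such a gain, take $\xi\in[1-a,1]$ from Lemma 3.2 with $Y=Z_\gamma$, and put $v=1-\mathbb E\xi$. Then*
$$D_\gamma(r)=\frac{(1-\delta)a-(\beta-\delta)\theta\gamma_1+\delta v}{\delta\,(r-1+v)}, \tag{14}$$
$$a\ge v\ge(1-2\theta)a-\theta\log(1+\gamma_1)-\theta^2\log\big(1+1/(\delta\theta^2)\big). \tag{15}$$

*Proof.* By (6), a maximizing gain has $\mathbb EZ_\gamma>r$. The cushion $c_Y(k)$ is nondecreasing and concave in each $Y(j)$ separately. So replacing $Z_\gamma$ by a conditional expectation, or adding a nonnegative constant, does not decrease (6).

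The ratio of price to probability decreases along the outcomes $0,1,2$. Whenever the payoff decreases between two adjacent blocks of outcomes, replace it by its conditional mean on their union. This does not raise its price. After at most two such steps the payoff is nondecreasing, and adding a constant restores price one. The result is $1-a+\gamma_1I_1+\gamma_2I_2$ with $\gamma\ge\mathbf 0$ and $a\in(0,1]$. By continuity, we may omit $a=1$.

Formula (14) follows from (6) and Lemma 3.2. By (8) with $p=0$ and concavity of the logarithm on $[1-a,1]$,
$$\frac va\log(1-a)\le\mathbb E\log\xi\le\mathbb E\log Z_\gamma\le(1-2\theta)\log(1-a)+\theta\log(1+\gamma_1)+\theta^2\log(1+\gamma_2).$$
Multiplying by $a/\log(1-a)\in[-1,0)$ gives (15). ∎

### 5.2 Sharpness under the Same Limit

**Theorem 5.2 (Quadratic Law).** *For every $d\in(0,1)$,*
$$\lim_{g\downarrow0}\frac1{g^2}\inf\{g^{\rm c}(d):\ \text{markets with }g^\star(d)\ge g\}=\frac1{1-d}.$$
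*The same holds if the infimum is restricted to the markets $\mathcal M(\theta,\beta,\delta)$.*

*Proof.* Theorem 4.4 gives the lower bound. For the upper bound, fix $\beta\in(d,1)$ and $\lambda>0$ with
$$\lambda^2<1-\beta+\beta\log\beta.$$
Given a small $g$, put $\theta=(g/\lambda)^2$ and $\delta=d/(1-2\theta)$.

*Constant gains.* Put $\beta'=(1-2\theta)\beta$. By (14), the inequality $dD_\gamma(r)\ge1$ is equivalent to
$$r-1\le(1-2\theta-d)a-(\beta'-d)\theta\gamma_1-(1-d)v.$$
Since $1-2\theta-d\le(1-d)(1-2\theta)$, (15) bounds the right side by $\theta G(d,\beta')+o(\theta)$, uniformly in $\gamma$ and $r$. If $r-1$ exceeds this bound, then $dD^{\rm c}(r)\le1$, with strict inequality at every larger $r$. Hence
$$g^{\rm c}(d)\le\theta\,\big(G(d,\beta)+o(1)\big). \tag{16}$$

*A state-dependent policy.* Put $r=1+g$ and $K=\lfloor\log(1/\beta)/g\rfloor$.

- At $c=1$, hold $n=(1-K\beta\theta)/(\delta\theta^2)$ units of asset 2, so that $cZ=K\beta\theta+nI_2$.
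- At $c=j\beta\theta$ with $1\le j\le K$, hold one unit of asset 1, so that $cZ=(j-1)\beta\theta+I_1$.
- Otherwise hold nothing.

This policy is safe. At a peak it stakes almost the whole cushion. It keeps a small reserve, which pays for $K$ attempts to return to the peak. Restarting at that return gives
$$D_\pi(r)\ge\frac{\theta^2(n-1)}r+\sigma D_\pi(r),\qquad\sigma=(1-\theta^2)\sum_{j=1}^Kr^{-j-1}\theta(1-\theta)^{j-1}<1.$$
So $dD_\pi(r)\ge1$ whenever $d\theta^2(n-1)/r+\sigma\ge1$. As $\theta\downarrow0$,
$$\frac{d\theta^2(n-1)}r=1-\sqrt\theta\Big(\lambda-\frac{\beta\log\beta}\lambda\Big)+O(\theta),\qquad\sigma=\sqrt\theta\,\frac{1-\beta}\lambda+O(\theta).$$
By the choice of $\lambda$, the sum exceeds one for small $\theta$. Thus $g^\star(d)\ge g$.

By (16), the upper limit in the theorem is at most $G(d,\beta)/\lambda^2$. Let $\lambda^2$ increase to $1-\beta+\beta\log\beta$, and then let $\beta\uparrow1$. Since $1-\beta+\beta\log\beta\sim(1-\beta)^2/2$, the ratio tends to $1/(1-d)$. ∎

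**Remark 5.3 (One Asset).** An unbounded ratio already occurs with two outcomes. Keep only asset 1 and set $\beta=d$. Negative gains have $D_\gamma\le1$ by (6). For positive gains, the calculation above gives
$$g^{\rm c}(d)\le2\theta+\theta\log\big(1+1/(d\theta)\big).$$
Use the same policy, but hold $(1-Kd\theta)/(d\theta)$ units of asset 1 at a peak. The two expansions are unchanged, so $g^\star(d)\ge\lambda\sqrt\theta$ for small $\theta$ whenever $\lambda^2<1-d+d\log d$.

### 5.3 Sharpness of the Relaxed Limit

**Lemma 5.4 (Overflow Bounds in $\mathcal M$).** *Fix $\delta$, $\beta$, $\lambda>0$ and $B>1$. Put $G=G(\delta,\beta)$ and $Y=1+(B-1)X_1$. Then*
$$\limsup_{\theta\downarrow0}D^{\rm c}(1+\lambda\theta)\le\frac{(\lambda+G)^2}{4\delta\lambda G}. \tag{17}$$
*For all small $\theta$ and all $r>1$,*
$$D^\star(r)\ge\frac{D_Y(r)}{B\delta r}-\frac{\theta^2}{r-1}. \tag{18}$$

*Proof.* The right side of (17) is at least $1/\delta>1$. It therefore suffices to consider a sequence $\theta\downarrow0$, with $r=1+\lambda\theta$ and gains as in Lemma 5.1. After passing to a subsequence, one of two cases holds.

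*Case 1: $a/\theta\to\infty$.* Since $\gamma_1\le a/(\beta\theta)$, (15) gives $v/a\to1$. Then (14) gives $\limsup D_\gamma(r)\le1/\delta$.

*Case 2: $(a/\theta,v/\theta,\gamma_1)$ has a finite limit $(\bar a,\bar v,b)$.* Take $\phi>0$ with $\phi\bar v<\lambda$. As $\xi\in[1-a,1]$, we eventually have
$$\mathbb E\xi^{-\phi}=1+\phi\bar v\theta+o(\theta)<r.$$
By (7), $\mathbb EZ_\gamma^{-\phi}<r$. Expanding this to first order in $\theta$ gives
$$\bar a\le\lambda/\phi+U_{-\phi}(1+b).$$
With $x_0=(\beta-\delta)/(1-\delta)$,
$$U_{-\phi}(1+b)-x_0b\le\int_0^\infty\big((1+u)^{-1-\phi}-x_0\big)^+du=\int_{x_0}^1\big(x^{-1/(1+\phi)}-1\big)dx\le\frac{G}{(1-\delta)(1+\phi)}.$$
The last step uses $x^{-1/(1+\phi)}-1\le(x^{-1}-1)/(1+\phi)$. Let $\phi\uparrow\lambda/\bar v\in(0,\infty]$, and put $s=\bar v/(\lambda+\bar v)$. Then
$$(1-\delta)\bar a-(\beta-\delta)b\le(1-\delta)\bar v+sG.$$
By (14),
$$\lim D_\gamma(r)\le\frac{\bar v+sG}{\delta(\lambda+\bar v)}=\frac{s\,(\lambda+(1-s)G)}{\delta\lambda}\le\frac{(\lambda+G)^2}{4\delta\lambda G}.$$

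For (18), take $\theta$ so small that $0<Y\le B$. At stage $k$, hold $(B-1)c_Y(k)/B$ units of asset 1 and $y_Y(k-1)/(B\delta\theta^2)$ units of asset 2, where $y_Y(-1)=0$. Suppose that $c(k)\ge(c_Y(k)+y_Y(k-1))/B$, as is true for $k=0$. Then
$$c(k)Z(k)\ge\frac{c_Y(k)Y(k)}B+\frac{y_Y(k-1)}{B\delta\theta^2}\,I_2(k)\ge0.$$
The first term on the right is at most one and equals $(c_Y(k+1)+y_Y(k))/B$. So the supposition propagates and the policy is safe. The second term gives $\mathbb E\,y(k)\ge\mathbb E\,y_Y(k-1)/(B\delta)-\theta^2$. Summing with weights $r^{-k-1}$ proves (18). ∎

**Theorem 5.5 (Minimality of the Relaxed Limit).** *For every $d\in(0,1)$ and $d'\in(0,d^+)$, some market $\mathcal M(\theta,\beta,\delta)$ has $g^{\rm c}(d')<g^\star(d)$.*

*Proof.* Choose $\delta<\sqrt d$ with $d'<4\delta^2/(1+\delta)^2$. Put
$$B=\beta^{-1/(1-\delta)},\qquad\lambda_0=B^\delta-1-\delta\beta(B-1),\qquad\lambda=\beta\lambda_0.$$
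As $\beta\uparrow1$, we have $B\to1$ and $\lambda_0\sim\delta(1-\beta)^2/(2(1-\delta))$. Hence $\lambda/G\to\delta$, and the right side of (17) tends to $(1+\delta)^2/(4\delta^2)$. Fix $\beta$ so that this right side is below $1/d'$ and $B\delta^2<d$.

Let $r=1+\lambda\theta$ with $\theta$ small. By (17), $d'D^{\rm c}(r)<1$. On the other hand,
$$\mathbb EY^\delta=1+\lambda_0\theta+O(\theta^2)\ge r.$$
So (7) gives $\mathbb E\eta^\delta\ge r$. Thus $\delta(\mathbb E\eta-1)\ge r-1$, that is, $D_Y(r)\ge1/\delta$. By (18), $dD^\star(r)\ge1$ for small $\theta$. Lemma 3.1 now gives $g^{\rm c}(d')<r-1\le g^\star(d)$. ∎

By (3), the ratio $W_N^\star(d)/W_N^{\rm c}(d')$ grows exponentially in this market, even though the constant gain may be tuned to $N$.

**Corollary 5.6 (One Quarter for Small Limits).** *In every market with $\mathbb EZ_\gamma>1$ for some $\gamma\in\Gamma$,*
$$\liminf_{d\downarrow0}\frac{g^{\rm c}(d)}{g^\star(d)}\ge\frac14.$$
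*No larger constant is valid for all such markets.*

*Proof.* Put $F(r)=(r-1)D^{\rm c}(r)=\max_\gamma\mathbb E\,y(T)$. Under a constant gain, $c(k)$ is stochastically nonincreasing in $k$, since it has the law of $\min_{j\le k}P_j$. So $F$ is bounded and nondecreasing. By (8) with $p=0$, every $Y$ as in Lemma 3.2 satisfies
$$(r-1)D_Y(r)\ge\mathbb E\log\eta\ge\mathbb E\log Y. \tag{19}$$
The right side is positive when $Y$ is the gross return of a small multiple of the given gain. Thus $F(1+)>0$. By Lemma 3.1, $g^{\rm c}(d)=d\,F(1+g^{\rm c}(d))$, so $g^{\rm c}(d)\sim d\,F(1+)$. Theorem 4.5 gives $g^\star(d)\le g^{\rm c}(d^+)\sim4d\,F(1+)$, which proves the bound.

For sharpness, use Lemma 5.4 with $B=1/\beta$. By (17),
$$F(1+)\le F(1+\lambda\theta)\le\theta\,\frac{(\lambda+G)^2}{4\delta G}+o(\theta).$$
By Lemma 3.1, (18) and (19),
$$\liminf_{d\downarrow0}\frac{g^\star(d)}d\ge\frac{\mathbb E\log Y}{B\delta}-\theta^2=\theta\,\frac{\beta(\beta-1-\log\beta)}\delta+o(\theta).$$
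Let $\theta\downarrow0$, $\lambda\downarrow0$, $\beta\uparrow1$ and $\delta\downarrow0$, in this order. The ratio of the two bounds tends to $1/4$. ∎

## 6 Conclusion

We measured the worst-case cost of a constant gain in robust drawdown control, for i.i.d. returns and the growth rate of expected wealth. Under the same limit, a small optimal rate $g$ can fall to about $g^2/(1-d)$, and no further. The whole rate is recovered under the limit $4d/(1+\sqrt d)^2$, and in general under no smaller one.

The extremal markets have rare, strongly skewed gains and use the high leverage that the model permits. Our results are therefore consistent with the near-optimality of constant gains that Hsieh (2026) observes on daily data. The exact worst case at a fixed positive $g$, and the corresponding bounds for expected logarithmic growth, are not settled here.

## References

Busseti, E., Ryu, E. K., and Boyd, S. (2016). Risk-constrained Kelly gambling. *Journal of Investing*, 25(3):118–134.

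Cherny, V. and Obłój, J. (2013). Portfolio optimisation under non-linear drawdown constraints in a semimartingale financial model. *Finance and Stochastics*, 17(4):771–800.

Dybvig, P. H. (1988). Distributional analysis of portfolio choice. *Journal of Business*, 61(3):369–393.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Grossman, S. J. and Zhou, Z. (1993). Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 3(3):241–276.

He, H. and Pagès, H. F. (1993). Labor income, borrowing constraints, and equilibrium asset prices. *Economic Theory*, 3(4):663–696.

Hernández-Bustos, D. and Hernández-Hernández, D. (2023). Portfolio management under drawdown constraint in discrete-time financial markets. *Journal of Applied Probability*, 60(1).

Hsieh, C.-H. (2026). On control of drawdown: Robust invariance and optimality. arXiv:2609.23272.

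Hsieh, C.-H. and Barmish, B. R. (2017a). On drawdown-modulated feedback control in stock trading. *IFAC-PapersOnLine*, 50(1):952–958.

Hsieh, C.-H. and Barmish, B. R. (2017b). On inefficiency of Markowitz-style investment strategies when drawdown is important. *Proceedings of the IEEE Conference on Decision and Control*, 3075–3080.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Klass, M. J. and Nowicki, K. (2005). The Grossman and Zhou investment strategy is not always optimal. *Statistics & Probability Letters*, 74(3):245–252.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339.
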